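# Cutoff Policies in a Dynamic Stochastic Knapsack Environment: A Tight (log log m)/m Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much revenue is lost when the dynamic knapsack mechanism of Jung, Song, Lee, and Yoon (2024) is replaced by a cutoff on virtual values, announced in each period before the bids are seen. As in their model, the stock is divisible, impatient buyers have private values and demands, the prior is regular, and over-allocation can be detected and fined. Let $m$ be the stock divided by the largest possible demand of one period. We show that the best dynamic cutoff policy loses a worst-case fraction $(1+o(1))\log_2\log_2 m/m$ of the optimum as $m\to\infty$. The lower bound holds with discounting and one i.i.d. buyer per period, even if the seller may also announce a sales quota. The upper bound holds for every horizon. It is attained by deterministic posted prices that are truthful in dominant strategies, never ration a buyer, and need only a bounded fine.

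## Introduction

A seller of a limited resource must weigh each order against the orders that may come later. Jung et al. (2024) studied this problem for a divisible item and buyers who privately know their marginal value and demand. Under a regularity condition, they reduced revenue maximization to a dynamic stochastic knapsack problem in virtual values. Its solution collects the bids of a period and sells until the virtual value falls to the marginal value of the remaining stock.

This solution may fill an order only in part, which complicates the incentives. An overstated demand is detected only when the allocation exceeds the true demand. Their fine is therefore divided by the probability of a full allocation, and it has no uniform bound.

A natural simplification is to announce one cutoff per period and fill every order whose virtual value passes it. Such a policy is a posted price, and every overstated order that is filled is detected. Its weakness is that a cutoff low enough for small orders also admits large ones. One might expect that holding a few maximal orders in reserve repairs this, at the cost of an $O(1/m)$ fraction of the revenue. We show that no constant reserve suffices, and we find the reserve that does.

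Our contributions are as follows.

- **A lower bound.** We construct regular markets, with discounting and one i.i.d. buyer per period, in which every cutoff policy loses a fraction $(1-o(1))\log_2\log_2 m/m$. The policy may be randomized, depend on the whole history, and add a quota. The loss is measured against an explicit truthful mechanism.
- **A matching mechanism.** In every regular market, a deterministic cutoff policy loses at most a fraction $(1+o(1))\log_2\log_2 m/m$ of the optimal value of the knapsack problem.
- **Stronger incentives.** This policy is dominant-strategy incentive compatible and ex-post individually rational. Its fine is the highest possible value of the reported quantity. If value and demand are independent, it is a plain unit price and needs no fine.

## Related Works

### Dynamic Stochastic Knapsack Problem

The problem goes back to Papastavrou, Rajagopalan, and Kleywegt (1996) and Kleywegt and Papastavrou (2001), whose acceptance thresholds depend on the order size. A control with one threshold per unit of capacity is called a bid price. Talluri and van Ryzin (1998) showed that bid prices are asymptotically optimal but not optimal in general. Gallego, Li, and Liu (2020) compared dynamic linear and nonlinear pricing for multi-unit buyers and found that the gap can be significant. These two papers are the closest to our question. Zhang (2026) studies random order sizes against a different benchmark, the hindsight optimum.

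### Optimal Mechanism

We use the virtual values of Myerson (1981). Private demands were studied in static settings by Malakhov and Vohra (2009) and by Devanur, Haghpanah, and Psomas (2017). Dynamic auctions were developed for unit demands by Vulcano, van Ryzin, and Maglaras (2002), and for all-or-nothing demands by Dizdar, Gershkov, and Moldovanu (2011).

### Posted Prices

The published worst-case guarantees that we know for posted prices with large supply use the ex-ante relaxation as the benchmark. With supply $m$, the loss is $O(m^{-1/2})$ for unit demands (Alaei 2014; Jiang, Ma, and Zhang 2022). It is $O(\sqrt{\log m/m})$ for dynamic item prices in combinatorial markets (Chawla et al. 2025). We compare with the optimal online policy, as do Niazadeh, Saberi, and Shameli (2018) and, for divisible items, Oliveira, Singh, and Singla (2026). We know of no earlier lower bound for this comparison that exceeds order $1/m$.

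Our proof borrows several ideas. Controlling the distribution of the remaining stock follows Alaei (2014) and Jiang, Ma, and Zhang (2022). Writing the loss as a sum of one-period losses is standard; see Vera and Banerjee (2021). We also use isotonic regression (Barlow et al. 1972). The doubly exponential tail resembles the one in balanced allocations (Azar et al. 1999).

## Framework

A seller has $\bar Q$ units of a divisible item, $T$ periods, and a discount factor $\delta\in(0,1]$. In each period a random number of buyers, at most $N$, arrive and then leave. Periods are independent. Types $(v,q)\in[0,\bar v]\times[0,\bar q]$ are drawn independently from a density $f$. A buyer who receives $a$ units has utility $v\min\{q,a\}$ minus the payment.

We choose units so that $N\bar q=1$. Thus one period never demands more than one unit, and the stock is $m=\bar Q/(N\bar q)$.

**Definition 1 (Virtual Valuation).** The virtual value of type $(v,q)$ is $\phi(v,q)=v-\frac{1-F(v\mid q)}{f(v\mid q)}$.

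We keep the two assumptions of Jung et al. (2024).

**Assumption 1 (Regularity).** $\phi$ is non-decreasing in $v$ and in $q$.

**Assumption 2 (Detection).** After allocating, the seller observes whether a buyer received more than the true demand, and may then levy a fine.

In period $t$, sort the buyers with positive virtual value in decreasing order, and lay their demands end to end on $[0,1)$ as half-open intervals. Let $\psi_t(z)$ be $\delta^{t-1}$ times the virtual value of the buyer who covers $z$, or zero if nobody does. The function $\psi_t$ is non-increasing.

**Definition 2 (Benchmark).** Let $V_{T+1}=0$ and, for $s\ge0$,
$$V_t(s)=\mathbb E\max_{0\le x\le\min\{1,s\}}\left\{\int_0^x\psi_t(z)\,dz+V_{t+1}(s-x)\right\}.$$
The benchmark is $\mathrm{OPT}=V_1(m)$.

By backward induction, each $V_t$ is concave, non-decreasing, and Lipschitz, with $V_t(0)=0$.

The *value* of a policy is its expected discounted virtual surplus. Myerson's identity, applied for each fixed $q$, shows that an incentive compatible and individually rational mechanism earns at most its value. Hence it earns at most OPT (Jung et al. 2024, Theorem 2). We do not assume that OPT is attained by a truthful mechanism.

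**Definition 3 (Cutoff Policies).** A *cutoff* is a set of the form $(\theta,\infty)$ or $[\theta,\infty)$, possibly empty.

- A *cutoff-and-quota policy* announces a cutoff and a quota before seeing the bids of each period. It serves the buyers whose virtual values lie in the cutoff, highest first, until their demand, the quota, or the stock runs out. It may randomize, use the whole history, and discard stock.
- A *cutoff policy* is the special case with no quota that admits nobody when less than one unit remains. It therefore fills every admitted order completely.

The first class includes the policies searched by the reinforcement learning method of Jung et al. (2024), which chooses the quantity to sell from the remaining stock alone.

**Lemma 1.** *Under Assumptions 1 and 2, a deterministic cutoff policy is implemented by posted prices that are dominant-strategy incentive compatible and ex-post individually rational. The fine for a report $\hat q$ is $\bar v\hat q$, and the revenue equals the value of the policy. If $v$ and $q$ are independent, the unit price is constant in $q$ and no fine is needed.*

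*Proof.* For the current cutoff $A$, let $p(q)=\inf\{v:\phi(v,q)\in A\}$. By regularity, $p$ is non-increasing. Fill a report $(\hat v,\hat q)$ exactly when $\hat v\ge p(\hat q)$, and charge $\hat q\,p(\hat q)$. The stock always suffices, so the other bids are irrelevant.

A truthful buyer obtains $q(v-p(q))^+$. A filled report with $\hat q\le q$ gives $\hat q(v-p(\hat q))$, which is no larger. A filled report with $\hat q>q$ is detected and gives at most $vq-\bar v\hat q\le0$.

The revenue claim follows from the identity $p\,(1-F(p\mid q))=\mathbb E[\phi\,\mathbf 1\{v\ge p\}\mid q]$. Under independence $p$ is constant, so overstating the demand only raises the bill. ∎

## Lower Bound

We begin with a simple example in which the distribution changes over time. We then build the same effect into a stationary regular market. Proofs of statements marked ♣ are in the Appendix.

**Example 1.** There is one buyer per period, no discounting, and each buyer's value is public. The first $\lceil m\rceil$ buyers have value 1 and demand 1. Then $J+1$ late buyers arrive, with values $b_1=J(J+1)$ and $b_{j+1}=Jb_j^2$. Each late buyer demands $1/(J+1)$, except that buyer $j\le J$ demands 1 with probability $1/(Jb_j)$. Let $G=\sum_j b_j/(J+1)$. A seller who can limit purchases earns $m-1+G$.

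Now suppose the seller can only post a unit price. If she meets late buyer $j$ with at most $J+1-j$ units, she loses at least $b_j/(J+1)$ of $G$ in expectation. This is clear for $j=J+1$. For smaller $j$, refusing the buyer loses that amount at once. Admitting the buyer costs her a whole unit, or all that she has left, with probability $1/(Jb_j)$. By induction this loses at least $\frac{1}{Jb_j}\cdot\frac{b_{j+1}}{J+1}=\frac{b_j}{J+1}$.

So she either withholds more than $J$ units from the early buyers or loses $J$ later. The large orders add at most 1 in expectation, and she earns at most $m+G+1-J$. Since the values are squared at each step, $J$ can be about $\log_2\log_2 m$ while $G$ remains $o(m)$.

### The Market

Fix an integer $J\ge9$ and a stock $m\ge3$. Define
$$b_j=J^{6(2^j-1)}\quad(0\le j\le J+1),\qquad H=b_{J+1}.$$
Then $b_0=1$ and $b_{j+1}=J^6b_j^2$. One buyer arrives in each of $T=2(J+1)\tau$ periods, where $\tau$ is a large integer. The discount factor satisfies $\delta^{T/2}=1/J$, so every period has weight at least $J^{-2}$. In this section, $o(1)$ and $O(\cdot)$ refer to $\tau\to\infty$ with $J$ and $m$ fixed.

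Each buyer belongs to a class that determines the virtual value. Class $-1$ has virtual value $-1$. Class $j\in\{0,\dots,J\}$ has virtual value $b_j$. Class $J+1$ has a virtual value uniform on $[H,2H]$. There are two groups, and within each group the demand is independent of the virtual value.

- **Large buyers** have demand uniform on $[1-1/J,1]$. In each period, a large buyer of class $j\ge0$ arrives with probability $e_j/T$, where
$$e_0=\sqrt T,\qquad e_j=\frac1{Jb_j}\quad(1\le j\le J),\qquad e_{J+1}=H^{-1/2}=\frac1{J^3b_J}.$$
Class $-1$ has the probability that makes the group's mean virtual value zero. The whole group has probability $O(T^{-1/2})$.
- **Small buyers** take the remaining probability. Classes $0,\dots,J+1$ are equally likely, and class $-1$ again makes the mean zero. Demand is uniform on $[0,\sigma]$. We choose $\sigma=O(1/T)$ so that each class $j\ge0$ has expected total demand $\frac1{2(J+2)}$ over the horizon.

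For each group, and for $j\ge0$, let $p_j=\mathbb E[\phi\mid\text{class}\ge j]$. We write $p_j^L$ for the large group and $p_j^S$ for the small group.

**Lemma 2 (♣).** *These virtual values arise from a density on $[0,2H]\times[0,1]$ that satisfies Assumption 1. In each group, a buyer has class at least $j\ge0$ exactly when $v\ge p_j$. Moreover, $1\le p_j^L\le p_j^S$ and $p^L_{J+1}=3H/2$.*

The *core demand* consists of the small buyers of class at least 0 and the large buyers of class $J+1$. Let $G$ be the expected discounted virtual value of all core demand. Then $G\le H+2\sqrt H\le3H$. The *core loss* of a policy is the discounted virtual value of the core demand that it leaves unserved.

### Comparing the Two Sellers

**Lemma 3.** *Every cutoff-and-quota policy has value at most $m+G-J+4$.*

*Proof.* Divide the second half of the horizon into phases $1,\dots,J+1$ of $\tau$ periods each. Put
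$$\gamma=1-\frac2J,\qquad c_j=\frac{b_j}{4J^2(J+1)(J+2)}.$$
In any period, the small demand of class $j$ has expected discounted virtual value at least $c_j/\tau$.

We claim that if phase $j$ begins with at most $(J+1-j)\gamma$ units, then the conditional expected core loss from that time on is at least $c_j$. For $j=J+1$ the stock is zero, so the claim holds. We proceed backward in $j$.

Call a period of phase $j\le J$ *open* if the cutoff contains $b_j$ and the quota is at least $\gamma$. Otherwise call it *closed*. A closed period has expected core loss at least $c_j/\tau$. This is immediate if the cutoff excludes $b_j$. If the quota is below $\gamma$, a large buyer of class $J+1$ is short by at least $1/J$. The expected core loss is then at least
$$J^{-2}\cdot\frac1J\cdot\frac{He_{J+1}}T=\frac{b_J}T\ge\frac{c_j}\tau.$$

A *hit* is the arrival of a large buyer of class $j$ in an open period. A hit removes at least $\gamma$ units or empties the stock. After a hit, the claim therefore applies to phase $j+1$.

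Let $P$ be the probability of a hit during phase $j$. Let $n$ be the expected number of open periods up to and including the first hit, or up to the end of the phase if there is none. Whether a period is open is decided before its buyer is drawn, so $P=ne_j/T$. Equivalently, $n/\tau=2J(J+1)b_jP$.

Counting only the paths without a hit, the expected number of closed periods is at least $\tau(1-P)-n$. The expected core loss is thus at least
$$c_j\bigl(1-P-2J(J+1)b_jP\bigr)+Pc_{j+1}.$$
This is at least $c_j$, because $c_{j+1}/c_j=J^6b_j\ge1+2J(J+1)b_j$. The claim follows.

Let $s$ be the stock after period $T/2$. Large buyers of class 0 contribute at most $(m-s)+s/J$. Large buyers of classes $1,\dots,J$ contribute at most $\sum_{j=1}^Je_jb_j=1$ in expectation. Class $-1$ contributes nothing positive. Hence the value is at most
$$m+G+1-\mathbb E\bigl[(1-1/J)s+\text{core loss}\bigr].$$
If $s>J-2$, then $(1-1/J)s\ge J-3$. If $s\le J-2=J\gamma$, the conditional expected core loss is at least $c_1\ge J$. The expectation is therefore at least $J-3$. ∎

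**Lemma 4.** *For large $\tau$, some deterministic, dominant-strategy incentive compatible, and ex-post individually rational mechanism earns at least $m+G-5$.*

*Proof.* Divide the stock into three accounts of sizes $m-2$, $1$, and $1$. Offer the following lots.

- While the first account holds at least one unit, offer from it any quantity in $[1-1/J,1]$ at the unit price $p_0^L$.
- While the second account holds at least $\sigma$, offer from it any quantity up to $\sigma$ at the unit price $p_0^S$.
- Once the first offer has ended, offer any quantity in $[1-1/J,1]$ at the unit price $3H/2$. This offer uses the third account and ends after one sale.

A buyer receives the lot that is best for the reported type among those not exceeding the reported demand, and may receive nothing. Over-allocation is fined $\bar v\hat q$. Truthful reporting already selects the best lot within the true demand, and any larger lot gives non-positive utility. So the mechanism has the stated incentive properties.

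Since $p_0^L\le p_0^S$, large buyers of class at least 0 take the first offer while it lasts. They arrive with probability at least $T^{-1/2}$ per period. The offer thus ends within $T^{3/4}$ periods with probability $1-o(1)$. Over that time the discount weight is $1-o(1)$, so the first account earns at least $m-3-o(1)$.

Small buyers of class at least 0 take the second offer, and their expected payment equals their expected virtual surplus. Their total demand converges to $1/2$ in mean square. Large buyers draw only $O(T^{-1/2})$ from this account in expectation. The account therefore earns the small buyers' share of $G$, up to $o(1)$.

At the price $3H/2$, the large buyers of class $J+1$ would likewise pay their share of $G$. The expected number of them who arrive before the third offer starts is $o(1)$. So is the expected number who prefer a small lot, since such a lot gives utility at most $2H\sigma$. The expected number who arrive after another large buyer of their class is at most $e_{J+1}^2/2=1/(2H)$, which costs at most $3/4$.

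The total revenue is at least $m-3+G-3/4-o(1)$. ∎

**Theorem 1.** *Let $J\ge9$, $m\ge3$, and $H=J^{6(2^{J+1}-1)}$. There is a market satisfying Assumptions 1 and 2, with stock $m$, one i.i.d. buyer per period, and $\delta<1$, in which every cutoff-and-quota policy has value at most*
$$\left(1-\frac{J-9}{m+3H}\right)R.$$
*Here $R\le\mathrm{OPT}$ is the revenue of a deterministic dominant-strategy mechanism.*

*Proof.* We have $J\le c_1\le G\le3H$. By Lemmas 3 and 4, the ratio of the value to $R$ is at most
$$\frac{m+G-J+4}{m+G-5}=1-\frac{J-9}{m+G-5}\le1-\frac{J-9}{m+3H}.\qquad∎$$

## Matching Mechanism

We now construct a cutoff policy for an arbitrary market. Its stock follows, in distribution, the stock of the optimal policy plus a random buffer. The buffer has a doubly exponential lower tail, so about $\log_2\log_2m$ units suffice. In this section cutoffs are applied to discounted virtual values.

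### One-Period Losses

Fix a period $t$ and write $\psi=\psi_t$. Let $M(y)$ be the left derivative of $V_{t+1}$ at $y>0$, and put $M(y)=\infty$ for $y\le0$. The function $M$ is non-negative and non-increasing.

At stock $s$, selling $x$ units has the total value
$$V_{t+1}(s)+\int_0^x\bigl(\psi(z)-M(s-z)\bigr)\,dz.$$
The integrand is non-increasing. The optimal policy can therefore sell the initial interval on which $\psi(z)>M(s-z)$, whose length we denote by $x^*(s)$. Any feasible $x$ falls short of the optimum by
$$g_t(s,x)=\int_0^x\bigl(M(s-z)-\psi(z)\bigr)^+dz+\int_x^1\bigl(\psi(z)-M(s-z)\bigr)^+dz.\tag{1}$$
The Bellman equation telescopes. For a policy that sells the best $x_t$ units at stock $s_t$,
$$\mathbb E V_1(s_1)-\text{value}=\sum_t\mathbb E\,g_t(s_t,x_t).\tag{2}$$

Define a finite measure $\mu$ on pairs $(z,u)\in[0,1)\times(0,\infty)$ by
$$\mu(E)=\mathbb E\int_0^1\mathbf 1\{(z,\psi(z))\in E\}\,dz.$$
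For a stock $S$, let $I(z,u)=\mathbf 1\{u\le M(S-z)\}$. This indicates the demand that the optimal policy refuses. It depends on the position $z$, which a cutoff cannot observe. We therefore replace it by a monotone function of $u$ alone.

**Lemma 5 (♣).** *For each $S\ge0$ there is a non-increasing function $\rho=\rho_S:(0,\infty)\to[0,1]$ such that:*

(a) *$\int(I-\rho)\,c(\rho)\,d\mu=0$ for every Lipschitz function $c$;*

(b) *$\int\rho w\,d\mu\le\int Iw\,d\mu$ for every non-decreasing function $w(u)$ in $L^2(\mu)$;*

(c) *$\rho(u)=1$ for $u\le M(S)$;*

(d) *$\int_{\{z<\zeta\}}(I-\rho)\,d\mu\le0$ for every $\zeta\in[0,1]$.*

### The Buffer

Fix integers $J,L\ge1$ with $B=J+L<m$. Give the *levels* $\ell=0,\dots,B-1$ the weights
$$\omega_\ell=1\quad(\ell\ge J),\qquad\omega_{J-d}=2^{1-d-2^d}\quad(0\le d\le J).$$
Let $k_\ell=\omega_\ell/\sum_i\omega_i$. The buffer $Z$ has density $k$, which equals $k_\ell$ on $[\ell,\ell+1)$ and vanishes outside $[0,B)$.

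For $\ell\ge1$ put $\lambda_\ell=k_\ell/k_{\ell-1}$. Then $\lambda_{J-d}=2^{1+2^d}$ for $0\le d<J$, and $\lambda_\ell=1$ for $\ell>J$. In particular, $\lambda_1\ge\lambda_2\ge\dots\ge1$. We also have
$$k_0\le2^{-2^J},\qquad C:=\sum_{\ell\ge1}k_\ell\lambda_\ell\le1+\frac7L,\qquad\mathbb EZ\ge J.\tag{3}$$
The second bound holds because $\sum_{\ell\ge1}\omega_\ell\lambda_\ell=L-1+\sum_{d<J}2^{2-d}\le L+7$, while $\sum_\ell\omega_\ell\ge L$. The third holds because $\sum_{d\ge1}d\,\omega_{J-d}<1/2\le L^2/2$.

The policy refuses more often when the buffer is low. Define the refusal probabilities
$$h_0(\rho)=1,\qquad h_\ell(\rho)=\min\{1,\lambda_\ell\rho\}\quad(\ell\ge1).$$
They are non-decreasing in $\rho$, non-increasing in $\ell$, and at least $\rho$.

**Definition 4 (Cautious and Liberal Cutoffs).** For $U$ uniform on $[0,1]$, the cautious and liberal cutoffs are
$$A(S,Z,U)=\{u>0:h_{\lfloor Z\rfloor}(\rho_S(u))<U\},\qquad A^\circ(S)=(M(S),\infty).$$

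The first set is a cutoff because $\rho_S$ is non-increasing. It is empty when $Z<1$, and it is contained in $A^\circ(S)$ by Lemma 5(c). Write $D(A)$ for the demand admitted by a cutoff $A$. Then $D(A)>z$ exactly when $\psi(z)\in A$. Also $D(A^\circ(S))\ge x^*(S)$.

The next lemma shows that the cautious cutoff preserves the buffer.

**Lemma 6.** *Fix $S$, and let $Z$, $U$, and $\psi$ be independent. Then $Z-D(A(S,Z,U))$ first-order stochastically dominates $Z-x^*(S)$.*

*Proof.* For a random sale $x\in[0,1]$ and any real $y$,
$$\Pr[Z-x<y]=\Pr[Z<y]+\int_0^1k(y+z)\Pr[x>z\mid Z=y+z]\,dz.$$
Write $h=h_{\lfloor y+z\rfloor}(\rho(u))$. The last term is $\int k(y+z)(1-h)\,d\mu$ for the cautious cutoff, and $\int k(y+z)(1-I)\,d\mu$ for $x^*(S)$. It suffices to prove that
$$\int k(y+z)\,(I-h)\,d\mu\le0.\tag{4}$$

If $y<0$, only level 0 contributes, and there $h=1\ge I$.

If $y\ge B-1$, then $k(y+z)=k_{B-1}\mathbf 1\{z<B-y\}$. Since $h\ge\rho$, inequality (4) follows from Lemma 5(d).

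Otherwise $\ell=\lfloor y\rfloor$ lies in $\{0,\dots,B-2\}$, and $y+z$ lies in a level $i\in\{\ell,\ell+1\}$. Let $c(\rho)=\min\{k_{\ell+1},k_\ell/\rho\}$, which is Lipschitz on $[0,1]$. For both values of $i$,
$$k_ih_i\ge\rho\,c(\rho),\qquad k_i(1-h_i)\le(1-\rho)\,c(\rho).$$
The first inequality holds because $\rho\,c(\rho)=k_\ell h_{\ell+1}$. For the second, if $\lambda_{\ell+1}\rho\ge1$, then $h_i=1$. If not, then $c(\rho)=k_{\ell+1}\ge k_i$ and $h_i\ge\rho$.

Combining the two inequalities,
$$k_i(I-h_i)=I\,k_i(1-h_i)-(1-I)\,k_ih_i\le(I-\rho)\,c(\rho).$$
The right side integrates to zero by Lemma 5(a). ∎

### The Policy

Let $\nu_t$ be the law of the stock in period $t$ when the optimal policy starts with $m-B$ units.

> **Algorithm 1: Randomized cutoff policy**
>
> **Input:** $J$, $L$
>
> 1. Draw $Z_0$ from $k$. Put $s_1=m-B+Z_0$, and set the rest of the stock aside.
> 2. **For** $t=1,\dots,T$:
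>    1. Given $s_t$, draw $(S,Z)$ with fresh randomness so that its unconditional law is $\nu_t\otimes k$ and $S+Z\le s_t\le S+Z+2$.
>    2. If $s_t<S+Z+1$, draw $U$ and announce $A(S,Z,U)$. Otherwise announce $A^\circ(S)$.
>    3. Fill all admitted orders, and subtract them from $s_t$ to obtain $s_{t+1}$.

**Lemma 7.** *The draw in Algorithm 1 is always possible. Whenever the announced cutoff is non-empty, $s_t\ge S+1$.*

*Proof.* A non-empty cautious cutoff requires $Z\ge1$, and the liberal cutoff is used only if $s_t\ge S+Z+1$. This gives the second statement.

Let $X_t$ have the law of $S+Z$ under $\nu_t\otimes k$. We show by induction that
$$X_t\le_{\mathrm{st}}s_t\le_{\mathrm{st}}X_t+2,$$
where $\le_{\mathrm{st}}$ denotes the stochastic order. The quantile coupling then gives $X_t\le s_t\le X_t+2$ almost surely, and $(S,Z)$ can be drawn conditionally on $X_t$. The case $t=1$ is immediate.

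For the inductive step, draw $U$ in both branches. We claim that
$$S+Z-D(A(S,Z,U))\le s_{t+1}\le S+Z+2-x^*(S).\tag{5}$$
In the cautious branch, the left inequality follows from $s_t\ge S+Z$. The right one follows from $s_{t+1}<S+Z+1$ and $x^*(S)\le1$. In the liberal branch, $s_{t+1}\ge s_t-1\ge S+Z$ gives the left inequality, and $D(A^\circ(S))\ge x^*(S)$ gives the right one.

The variables $S$, $Z$, $U$, and $\psi_t$ are independent. Hence $S-x^*(S)+Z$ has the law of $X_{t+1}$. Applying Lemma 6 conditionally on $S$ to the left side of (5) completes the induction. ∎

**Theorem 2.** *Let $J,L\ge1$ be integers with $B=J+L<m$, and put $\eta=2^{-2^J}$. In every market there is a deterministic cutoff policy, depending only on the period and the remaining stock, whose value is at least*
$$\left[1-\frac Lm-\left(1+\frac7L+\eta\right)\frac{B+3}{m-B}-\eta\right]\mathrm{OPT}.$$

*Proof.* We bound the two terms of (1) for Algorithm 1.

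If position $z$ is sold, then $\psi(z)>M(S)$, and Lemma 7 gives $s_t-z\ge S$. Hence $\psi(z)>M(s_t-z)$, and the first term vanishes.

For the second term, note that $s_t\le S+B+2$. An unsold position therefore costs at most $w(\psi(z))$, where
$$w(u)=\bigl(u-M(S+B+2)\bigr)^+.$$
In either branch, a position that is not sold is also refused by the cautious cutoff. Averaging over $Z$, $U$, and $\psi$, and then using (3), Lemma 5(b), and $w(u)\le u$, we obtain
$$\begin{aligned}
\mathbb E[g_t\mid S]&\le\int\sum_\ell k_\ell h_\ell(\rho)\,w\,d\mu\le\int(k_0+C\rho)\,w\,d\mu\\
&\le k_0\int(1-I)\,u\,d\mu+(C+k_0)\int Iw\,d\mu.
\end{aligned}\tag{6}$$

Now average over $S\sim\nu_t$ and sum over $t$. The first integrals add up to $V_1(m-B)$, since they are the value of the optimal policy started at $m-B$.

To bound the second integrals, consider a seller who starts with $m+3$ units but makes exactly the sales of that optimal policy. Her value is $V_1(m-B)$, and her stock is always $S+B+3$. By (1), her conditional expected loss in period $t$ is at least
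$$\int I\,\bigl(u-M(S+B+3-z)\bigr)^+d\mu\ge\int Iw\,d\mu.$$
By (2) and concavity,
$$\sum_t\mathbb E\int Iw\,d\mu\le V_1(m+3)-V_1(m-B)\le\frac{B+3}{m-B}\,\mathrm{OPT}.\tag{7}$$

Concavity and $\mathbb EZ_0\ge J$ also give $\mathbb EV_1(s_1)\ge(1-L/m)\,\mathrm{OPT}$. Combining this with (2), (3), (6), and (7) proves the bound for Algorithm 1.

Finally, the algorithm chooses its cutoff from $t$, $s_t$, and random seeds that are independent of the buyers. Some realization of $Z_0$ and of the seeds does at least as well as the average. Fixing it gives the deterministic policy. ∎

The proof uses only the independence of the periods and the bound of one unit on each period's demand. It therefore also covers distributions that change over time.

We can now state the main result.

**Theorem 3.** *Consider markets satisfying Assumptions 1 and 2 with $\bar Q/(N\bar q)=m$. Let $\varepsilon(m)$ be the supremum, over these markets, of the fraction of OPT lost by the best cutoff policy. As $m\to\infty$,*
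$$\frac{\log_2\log_2m-O(\log\log\log\log m)}m\le\varepsilon(m)\le\frac{\log_2\log_2m+O(\sqrt{\log\log m})}m.$$
*The same bounds hold for cutoff-and-quota policies. They also hold if OPT is replaced by the supremum of the revenues of truthful mechanisms. The upper bound is attained by the posted prices of Lemma 1.*

*Proof.* For the lower bound, apply Theorem 1 with the largest $J$ such that $3H\le\sqrt m$. Since $\log_2H=6(2^{J+1}-1)\log_2J$, this gives $J=\log_2\log_2m-O(\log\log\log\log m)$.

For the upper bound, apply Theorem 2 with $J=\lceil\log_2\log_2m\rceil$ and $L=\lceil\sqrt J\rceil$. Then $\eta\le1/m$, and the loss is at most $(J+O(\sqrt J))/m$.

Theorem 1 uses the larger class of policies and the smaller benchmark. Theorem 2 uses the smaller class and the larger benchmark. Hence the bounds hold for all the stated variants. ∎

## Conclusion

We determined, including the leading constant, the worst-case cost of announcing a cutoff before the bids arrive. It is a fraction $(1+o(1))\log_2\log_2m/m$ of the optimum, and a quota does not improve the leading term. At this cost, partial allocations and unbounded fines can be removed from the mechanism of Jung et al. (2024), and truthful bidding becomes a dominant strategy.

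The lower bound uses discounting, a long horizon, and a wide range of values. It does not apply to tariffs that use different virtual-value thresholds for different order sizes. The upper bound is an existence result, and we do not address its computation. It remains open whether the loss is $O(1/m)$ in stationary markets where value and demand are independent.

## Appendix

### Proof of Lemma 2

Fix a group, and let $\chi:(0,1]\to[-1,2H]$ be the non-increasing quantile function of its prescribed virtual values. Define
$$v(x)=\frac1x\int_0^x\chi(y)\,dy,$$
and let the buyer's value be $v(X)$, where $X$ is uniform on $(0,1]$.

The function $v$ is continuous, with $v(0^+)=2H$. Also $v(1)=0$, because the mean virtual value is zero. Except at finitely many points, $v'(x)=(\chi(x)-v(x))/x<0$. So the value has the positive density $-1/v'$ on $[0,2H]$, and the virtual value at $v(x)$ is
$$v(x)+xv'(x)=\chi(x).$$
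The virtual value thus has the prescribed law and is non-decreasing in $v$. Class $j\ge0$ begins at the value $v(\Pr[\text{class}\ge j])=p_j\ge1$. In both groups $p_{J+1}=3H/2$, and $\phi=2v-2H$ above this value.

Condition on the class being at least $j\ge0$. In the small group the class is then uniform. In the large group its probabilities are decreasing, since $e_0\ge\dots\ge e_{J+1}$. Hence $p_j^L\le p_j^S$. At every value $v$, a large buyer therefore has a virtual value at least that of a small buyer.

Assign the value distribution of the large group to the intermediate demands $q\in(\sigma,1-1/J)$. Then $\phi$ is non-decreasing in $q$ throughout. These demands have probability zero. If full support is required, giving them total probability $T^{-2}$ changes the value of any policy, and the revenue in Lemma 4, by $o(1)$. The slack in Lemma 4 absorbs this change. ∎

### Proof of Lemma 5

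In $L^2(\mu)$, the non-increasing functions of $u$ alone form a closed convex cone. Let $\rho$ be the projection of $I$ onto this cone. Truncation to $[0,1]$ cannot increase the distance to $I$, so we may take $0\le\rho\le1$. Since the projection is continuous, $\rho_S(u)$ can be chosen jointly measurable in $(S,u)$. For every $\xi$ in the cone,
$$\int(I-\rho)(\xi-\rho)\,d\mu\le0.$$

(a) For small $\epsilon>0$, both functions $\xi=\rho\pm\epsilon\,c(\rho)$ are non-increasing. Substituting them gives the equality.

(b) Substitute $\xi=\rho-w$. In particular, the choice $w=-\mathbf 1\{u\le u_0\}$ gives
$$\int_{\{u\le u_0\}}(I-\rho)\,d\mu\le0\qquad\text{for every }u_0\in[0,\infty].\tag{8}$$

(c) If $u\le M(S)$, then $I=1$, because $M(S-z)\ge M(S)$. By (8), $\rho=1$ almost everywhere on this set. We may put $\rho=1$ on all of it without affecting monotonicity.

(d) Let $u_0=M(S-\zeta)$. If $z<\zeta$ and $u>u_0$, then $I=0$, so $I-\rho\le0$. If $z\ge\zeta$ and $u\le u_0$, then $I=1$, so $I-\rho\ge0$. Therefore, by (8),
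$$\int_{\{z<\zeta\}}(I-\rho)\,d\mu\le\int_{\{z<\zeta,\ u\le u_0\}}(I-\rho)\,d\mu\le\int_{\{u\le u_0\}}(I-\rho)\,d\mu\le0.\qquad∎$$
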